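# A sharp local lower bound for the modified-secant Dai–Kou method with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method of Faramarzi and Amini uses function values to correct the denominators of the Dai–Kou parameter. We study when such a correction improves the worst-case local rate. The line search is exact, there are no periodic restarts, and the objective is analytic with a nondegenerate minimizer. The correction factor may be any piecewise $C^1$ function of the relative secant correction that equals one at zero. For each fixed objective, we take the worst case over nearby starting points and over linear changes of variables with Hessian condition number at most $\kappa$. For the untruncated method in $n\ge4$ variables, either the method terminates in $n$ steps, or the worst-case factor of the function values is exactly $(\kappa-1)^2/(\kappa^2+6\kappa+1)$. The first case occurs only for quadratics and for an explicit two-parameter family with matching correction rules. Among constant secant weights, only $2/3$ admits a nonquadratic exception. For the method with nonnegative parameters we give a partial classification, including a sharp transition at the weight $2/3$ on a convex quartic.

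*Keywords:* Conjugate gradient methods, Modified secant condition, Lower bound, Finite termination.

*AMS Subject Classification:* 90C30, 65K05, 90C53, 90C60.

## 1 Introduction

Conjugate gradient (CG) methods for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Zhang, Deng and Chen [14] and Zhang and Xu [15] brought function values into the secant equation. With the weight $\psi_k$ of Yabe and Takano [13] and a free vector $u_{k-1}$, their substitute for $y_{k-1}$ is

$$z_{k-1}=y_{k-1}+\psi_k\frac{\theta_{k-1}}{s_{k-1}^Tu_{k-1}}u_{k-1},\qquad \theta_{k-1}=6(f_{k-1}-f_k)+3(g_{k-1}+g_k)^Ts_{k-1}. \tag{2}$$

Faramarzi and Amini [7] inserted this vector in the parameter of Dai and Kou [5] and obtained

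$$\beta_k^{MDK}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Tz_{k-1}}-\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Tz_{k-1})^2}. \tag{3}$$

For general functions they use a *safeguard*, which replaces $\theta_{k-1}$ by $\max\{0,\theta_{k-1}\}$, and the *truncation* $\max\{0,\beta_k^{MDK}\}$, as in [9]. They prove sufficient descent and global convergence, and report good results with $\psi_k=0.6$. They give no rate.

The vector $z_{k-1}$ occurs only in the denominators of (3). The correction is therefore a scalar factor:

$$d_{k-1}^Tz_{k-1}=(1+\psi_k\vartheta_{k-1})\,d_{k-1}^Ty_{k-1},\qquad \vartheta_{k-1}=\frac{\theta_{k-1}}{s_{k-1}^Ty_{k-1}}.$$

We allow a general *rule* $h(\vartheta_{k-1})$ in place of this factor. A constant weight gives $h(\vartheta)=1+\psi\vartheta$, and the safeguard gives $h(\vartheta)=1+\psi\max\{0,\vartheta\}$. Other rules correspond to adaptive weights.

Two lines of earlier work are close to ours. The first concerns rates. Cohen [3] proved $n$-step quadratic convergence of restarted CG methods. Crowder and Wolfe [4] and Powell [11] showed that an unrestarted method can be merely linear on a quadratic if its first direction is not $-g_0$. Das Gupta et al. [6] proved linear bounds for two classical methods on smooth strongly convex functions, and computed worst-case functions for up to four iterations. These results do not say whether slow runs occur for a prescribed function with the standard first direction.

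The second line concerns functions $F(q)$ of a quadratic $q$. Fried [8], Boland, Kamgnia and Kowalik [2], and Tassopoulos and Storey [12] obtained finite termination for particular $F$ by rescaling $\beta_k$ with a ratio of values of $F'$. Theorem 1 below is their idea, expressed through (3). The weight $2/3$ that appears there was derived for quasi-Newton updates, from a tensor model, in [1].

Our main result is a quantitative converse. For $\kappa>1$, put

$$\Lambda(\kappa)=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}=1-\frac8\kappa+O(\kappa^{-2}).$$

Consider the untruncated method with exact line search and $n\ge4$, under the analyticity and regularity conditions of Assumption 1. We list all pairs of a function and a rule that have $n$-step termination in every linear coordinate system. For *every other pair*, the worst-case local factor over coordinate systems of condition number at most $\kappa$ is exactly $\Lambda(\kappa)$. The steepest descent factor is $1-4/\kappa+O(\kappa^{-2})$. Thus, outside the list and for large $\kappa$, no such rule saves more than about half of the worst-case iterations of steepest descent. For $n=3$ our upper and lower bounds agree to first order in $1/\kappa$. For the truncated method we settle two classes of functions, but not all functions.

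Section 2 describes the method and the exceptional pairs. Section 3 proves the upper bound and constructs a stable slow regime. Section 4 proves the lower bounds and treats truncation. Section 5 concludes.

## 2 The method and its exceptional functions

Let $q(x)=\|x\|^2/2$. We minimize $f(x)=\Phi(Mx)$, where $M$ is invertible.

**Assumption 1.**

(A1) $\Phi$ is real analytic near $0$, with $\Phi(0)=0$, $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)=I$.

(A2) $h(0)=1$, and $h$ is $C^1$ on each of $[-\delta,0]$ and $[0,\delta]$ for some $\delta>0$. Its left and right derivatives at $0$ are denoted by $\psi_-$ and $\psi_+$.

(A3) The line search is exact: $\alpha_k$ is the first local minimizer along $d_k$.

This assumption is in force throughout. Up to translations, every analytic function with a nondegenerate minimizer has the form $\Phi(Mx)$ near that minimizer. Close to the minimizer, exact steps satisfy the strong Wolfe conditions whenever the sufficient decrease constant is below $1/2$. Hence our lower bounds also apply to those conditions.

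From now on $x_k$ denotes the transformed iterate, so that $f_k=\Phi(x_k)$ and $g_k=\nabla\Phi(x_k)$. This change preserves $\vartheta_k$. The second term of (3) vanishes by (A3). With $H=MM^T$, the method becomes

$$d_0=-Hg_0,\qquad d_k=-Hg_k+\frac{g_k^THy_{k-1}}{\rho_k\,s_{k-1}^Ty_{k-1}}\,s_{k-1},\qquad \rho_k=h(\vartheta_{k-1}). \tag{4}$$

The truncated method replaces a negative coefficient of $s_{k-1}$ by zero. The matrix $H$ has the eigenvalues of $\nabla^2f(0)$, and multiplying it by a positive number does not change the iterates. We define the *worst-case local factor* of (4) by

$$\mathcal R(\kappa)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\limsup_{k\to\infty}f_k^{1/k}:\ \|x_0\|\le\varepsilon,\ \ I\preceq H\preceq\kappa I\Big\},$$

where a terminating run contributes $0$. The same quantity for the truncated method is $\mathcal R^+(\kappa)$. Both depend on the fixed pair $(\Phi,h)$.

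For $b\in\mathbb R$, let $E_b(\xi)=(1+b\xi)^{1/b}$, with $E_0(\xi)=e^\xi$. The relation

$$h_b\Big(3\int_0^1E_b(t\xi)\,dt-3\Big)=E_b(\xi) \tag{5}$$

defines an analytic function $h_b$ near $0$, and

$$h_b(\vartheta)=1+\tfrac23\vartheta+\tfrac{2}{27}(1-b)\vartheta^2+O(\vartheta^3). \tag{6}$$

For example, $h_1(\vartheta)=1+2\vartheta/3$ and $h_{-1/2}(\vartheta)=(1+\vartheta/3)^2$.

**Definition 1.** The pair $(\Phi,h)$ is *matched* if one of the following holds near $0$.

1. $\Phi=q$.
2. $\Phi=F(q)$, where $F'(q)=E_b(cq)$ for some $b\in\mathbb R$ and $c\ne0$, and $h(\vartheta)=h_b(\vartheta)$ whenever $c\vartheta\le0$.

Suppose that $\Phi=F(q)$, and write $q_k=q(x_k)$. Exact line search gives $x_k^Ts_{k-1}=0$, so $s_{k-1}^Ty_{k-1}=2F'(q_{k-1})(q_{k-1}-q_k)$. This yields the second formula below; the first is a definition:

$$\gamma_k=\frac{F'(q_k)}{F'(q_{k-1})},\qquad \vartheta_{k-1}=3\int_0^1\frac{F'(q_{k-1}+t(q_k-q_{k-1}))}{F'(q_{k-1})}\,dt-3. \tag{7}$$

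While the iterates are nonzero, put

$$a_k=x_k^THx_k,\qquad p_k=\frac{s_k}{\|s_k\|^2},\qquad \omega_k=\frac{x_k^THx_{k-1}}{a_k},\qquad \nu_k=a_k\|p_{k-1}\|^2.$$

**Lemma 1.** *Let $\Phi=F(q)$, and let $x_0$ be near $0$. Put $\tau_k=(\gamma_k-\omega_k)/\rho_k$, or its positive part for the truncated method. Then*

$$p_0=-Hx_0/a_0,\qquad p_k=\tau_kp_{k-1}-Hx_k/a_k, \tag{8}$$

$$\omega_1=0,\qquad \omega_{k+1}\nu_{k+1}=\nu_k\tau_k(\tau_k-1+\omega_k). \tag{9}$$

*Proof.* Dividing (4) by $F'(q_k)a_k$ gives the right side of (8). This vector is parallel to $p_k$, and both have inner product $-1$ with $x_k$. This proves (8).

Since $x_{k+1}^Tp_k=0$, we obtain $\omega_1=0$ and

$$x_{k+1}^THx_k=a_k\tau_k\,x_{k+1}^Tp_{k-1}=a_k\tau_k\,\frac{p_k^Tp_{k-1}}{\|p_k\|^2}. \tag{10}$$

Also $x_k^THp_{k-1}=a_k(1-\omega_k)\|p_{k-1}\|^2$. Hence $p_k^Tp_{k-1}=(\tau_k-1+\omega_k)\|p_{k-1}\|^2$, and (9) follows. $\square$

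**Theorem 1.** *Suppose that Assumption 1 holds and $(\Phi,h)$ is matched. For every positive definite $H$ and every $x_0$ near $0$, both versions of the method reach the minimizer in at most $n$ steps.*

*Proof.* We first show that $\rho_k=\gamma_k$. This is clear if $\Phi=q$. Otherwise, the integrand in (7) is $E_b(t\xi)$, where

$$\xi=\frac{c(q_k-q_{k-1})}{1+bcq_{k-1}}.$$

Thus $c\vartheta_{k-1}<0$, and (5) gives $\rho_k=E_b(\xi)=\gamma_k$.

Induction in (9) now gives $\omega_k=0$ and $\tau_k=1$. With $\tau_k=1$, (8) is the linear CG method for $q$ with preconditioner $H$, which terminates in at most $n$ steps. $\square$

## 3 Local convergence properties

We compare the method with its quadratic model. A *state* is an orthonormal pair $(x,e)$ in $\mathbb R^n$. Its *model step* is

$$a=x^THx,\qquad d=-Hx+(x^THe)e,\qquad s=\frac{a\,d}{\|d\|^2},\qquad x^+=x+s. \tag{11}$$

Here $d\perp e$, and $x^+$ is orthogonal to $d$ and $e$. Consequently $x^+\perp Hx$ and $\|x^+\|^2=1-\|s\|^2$. If $x^+\neq0$, the next model state is

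$$T_H(x,e)=(x^+/\|x^+\|,\ s/\|s\|).$$

The state of an actual run at step $k\ge1$ is $S_k=(g_k/\|g_k\|,\ s_{k-1}/\|s_{k-1}\|)$.

**Lemma 2.** *The following statements hold for both versions of the method, uniformly for small $x_0$ and for $H$ in a compact set of positive definite matrices.*

*(i) The run is well defined until it terminates, and $f_{k+1}\le\varrho f_k$ for a constant $\varrho\in(0,1)$. The quantities $\|x_k\|$, $\|g_k\|$, $\|s_k\|$ and $\sqrt{f_k}$ are comparable.*

*(ii) If step $k\ge1$ is not truncated, and $s,x^+$ are computed from $S_k$, then*

$$s_k/\|g_k\|=s+O(\|x_{k-1}\|),\qquad g_{k+1}/\|g_k\|=x^++O(\|x_{k-1}\|).$$

*(iii) For all $k\ge1$, we have $g_{k+1}^THg_k=O(\|x_{k-1}\|\,\|g_k\|^2)$.*

*Proof.* Descent keeps the iterates in a small sublevel set on which $\Phi$ is strongly convex. There Taylor's formula gives

$$g_k=x_k+O(\|x_k\|^2),\qquad y_k=s_k+O(\|x_k\|\,\|s_k\|),\qquad \theta_k=O(\|s_k\|^3).$$

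Hence $\rho_k=1+O(\|x_{k-1}\|)$. It follows that $\|d_k\|=O(\|g_k\|)$, while $g_k^Td_k=-g_k^THg_k$. The equation $g_{k+1}^Td_k=0$ gives

$$\alpha_k=\frac{g_k^THg_k}{\|d_k\|^2}\,(1+O(\|x_k\|)).$$

These relations prove (i) by induction. For an untruncated step, $d_k/\|g_k\|=d+O(\|x_{k-1}\|)$, which proves (ii). Then (iii) follows from $x^+\perp Hx$. For a truncated step, $g_{k+1}^THg_k=0$. $\square$

**Theorem 2.** *Under Assumption 1, $\mathcal R(\kappa)\le\Lambda(\kappa)$ and $\mathcal R^+(\kappa)\le\Lambda(\kappa)$ for every $\kappa>1$.*

*Proof.* Consider an infinite run, and put $t_k=\|g_{k+1}\|^2/\|g_k\|^2$. Since $2f_k/\|g_k\|^2\to1$, it suffices to show that $\limsup t_{k-1}t_k\le\Lambda(\kappa)^2$.

Take a subsequence on which $t_{k-1}\to t$, $t_k\to t'$ and $S_k\to(x,e)$. Then $t,t'<1$, and we may assume $t>0$. By Lemma 2(iii), $g_k^THg_{k-1}=o(\|g_k\|^2)$. So step $k$ is eventually not truncated. Moreover, the limit $\sigma$ of $\|s_{k-1}\|/\|g_k\|$ satisfies $1+\sigma^2=1/t$ and $\sigma\,x^THe=a$. By (11),

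$$\frac{\|Hx\|^2}{a^2}=\frac{\|d\|^2+(x^THe)^2}{a^2}=\frac1{1-t'}+\frac t{1-t}.$$

The Kantorovich inequality bounds the left side by $K=(\kappa+1)^2/(4\kappa)$. Therefore

$$\frac4{2-t-t'}\le\frac1{1-t}+\frac1{1-t'}\le K+1,$$

and $\sqrt{tt'}\le(t+t')/2\le(K-1)/(K+1)=\Lambda(\kappa)$. $\square$

To control infinitely many nonlinear steps, we use a conserved quantity of the model. Conservation along quadratic runs goes back to Powell [11]. The expression below is of the type used for discrete Neumann systems [10], and we verify its properties directly. For $\zeta\le0$, let $W=(H-\zeta I)^{-1}$ and

$$I_\zeta(x,p)=XZ+Y-\zeta Y^2,\qquad X=x^THWx,\quad Y=x^TWp,\quad Z=p^TWp.$$

Note that $I_\zeta(tx,p/t)=I_\zeta(x,p)$ for $t\ne0$.

**Lemma 3.** *(i) If $x\ne0$, $x^Tp=0$ and $a=x^THx$, then $I_\zeta(x,p-Hx/a)=I_\zeta(x,p)$.*

*(ii) If $x^Tp=-1$ and $D=\|p\|^{-2}$, then $I_\zeta(x+Dp,p)=I_\zeta(x,p)$.*

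*(iii) Suppose that $x_0^Tp_0=-1$ and $I_\zeta(x_0,p_0)=0$ for all $\zeta<0$. Then the recurrence*

$$x_{k+1}=x_k+\frac{p_k}{\|p_k\|^2},\qquad p_{k+1}=p_k-\frac{Hx_{k+1}}{x_{k+1}^THx_{k+1}}$$

*reaches $x_k=0$ for some $k\le n$.*

*Proof.* Use $HW=I+\zeta W$. In (i), $X$ is unchanged, and

$$Y\mapsto Y-X/a,\qquad Z\mapsto Z-2\zeta Y/a+(a+\zeta X)/a^2.$$

In (ii), $Z$ is unchanged, and

$$Y\mapsto Y+DZ,\qquad X\mapsto X-D+\zeta(2DY+D^2Z).$$

Substitution proves both statements.

For (iii), suppose that $x_0,\dots,x_n$ are nonzero. Let $N_k(\zeta)$ be $Y/Z$ evaluated at $(x_k,p_k)$. It is a rational function of degree at most $n-1$, and $N_k(\infty)=-\|p_k\|^{-2}\ne0$. By (i) and (ii), $I_\zeta$ vanishes at every stage. Since $XZ>0$ for $\zeta<0$, this means $Z/Y=(\zeta Y-1)/X$. The two transformation rules now give

$$\frac1{N_k+\|p_k\|^{-2}}=\frac1{N_{k+1}}+\frac{\zeta}{x_{k+1}^THx_{k+1}}.$$

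The last term adds exactly one pole, at infinity. So $\deg N_k=\deg N_{k+1}+1$. This forces $\deg N_0\ge n$, a contradiction. $\square$

For a state $(x,e)$, put

$$p=\frac{x^THe}{x^THx}\,e,\qquad V_H(x,e)=\big(I_0(x,p),\,I_{-1}(x,p)\big).$$

In (11) we have $p-Hx/a=d/a=s/\|s\|^2$. Since $(x^+)^THs=(x^+)^THx^+$, the vector $p$ of the next state is $\|x^+\|s/\|s\|^2$. Thus Lemma 3 gives

$$V_H\circ T_H=V_H. \tag{12}$$

We now construct the slow regime. Its orbits are self-similar, like the example in [4]. Let $n\geq3$ and $\kappa>1$, and define $r\in(0,1)$ and $\lambda$ by

$$\begin{aligned}r^2&=\Lambda(\kappa),&\lambda&=2\kappa/(\kappa+1)&&\text{if }n\ge4,\\ (1+r)^2&=\kappa(1-r),&\lambda&=1+r&&\text{if }n=3.\end{aligned}$$

Write $\Lambda_n(\kappa)=r^2$. Then $\Lambda_3(\kappa)=1-8/\kappa+O(\kappa^{-2})$ as well. Put $P_*=r^2/(1-r^2)$ and $\mu=\kappa/\lambda-\lambda$. Substitution shows that

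$$(2P_*+1)\lambda+\frac\kappa\lambda=\kappa+1,\qquad \mu^2<4\kappa P_*,\qquad 1\le\frac\lambda{1+r}<\frac\lambda{1-r}\le\kappa. \tag{13}$$

Indeed, $\mu^2/(4\kappa P_*)$ equals $(\kappa-1)^2/(2(\kappa+1)^2)$ if $n\geq 4$, and $(1+r)/4$ if $n=3$. For $n\ge4$, the last inequalities follow from $r<(\kappa-1)/(\kappa+1)$.

Let $H_*$ be any symmetric matrix with eigenvalues $1,1,\kappa,\dots,\kappa$. Let $\Sigma$ be the compact set of states with

$$\begin{pmatrix}x^TH_*x&x^TH_*e\\x^TH_*e&e^TH_*e\end{pmatrix}=\lambda\begin{pmatrix}1&\sqrt{P_*}\\\sqrt{P_*}&2P_*+1\end{pmatrix}. \tag{14}$$

**Lemma 4.** *The set $\Sigma$ is nonempty and invariant under $T_{H_*}$, and $\|x^+\|=r$ on $\Sigma$. The map $V_{H_*}$ has a constant value $V_*$ on $\Sigma$, and takes this value nowhere else in some neighborhood of $\Sigma$.*

*Proof.* The matrix in (14) has eigenvalues $\lambda/(1\pm r)$, which lie in $[1,\kappa]$. If $n\ge4$, take two orthogonal invariant planes of $H_*$, each with eigenvalues $1$ and $\kappa$. Choose a unit vector in each, with Rayleigh quotients $\lambda/(1+r)$ and $\lambda/(1-r)$. If $n=3$, then $\lambda/(1+r)=1$, so an eigenvector can replace the first plane. A suitable orthonormal basis of the span of the two vectors satisfies (14).

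For an arbitrary state, let $a=x^TH_*x$, $\bar a=e^TH_*e$ and $P=\|p\|^2$. With $\chi=(1-\zeta)(\kappa-\zeta)$, we have $\chi W=(\kappa+1-\zeta)I-H_*$. Hence

$$\chi X=\kappa-\zeta a,\qquad \chi Y=-aP,\qquad \chi Z=P(\kappa+1-\zeta-\bar a).$$

It follows that $\chi^2I_\zeta=\kappa J_1-\zeta J_2$, where

$$J_1=P(\kappa+1-a-\bar a),\qquad J_2=P(\kappa-a\bar a+a^2P).$$

So $V_{H_*}$ and $(J_1,J_2)$ determine each other. On $\Sigma$, we have $J_1=P_*\mu$ and $J_2=P_*\lambda(\mu-P_*\lambda)$.

Eliminating $\bar a$ gives

$$P(1+P)a^2-\big((\kappa+1)P-J_1\big)a+\kappa P-J_2=0.$$

Suppose that $V_{H_*}=V_*$. Using $\kappa=\lambda(\mu+\lambda)$ and $\kappa+1=\mu+2(P_*+1)\lambda$, we find that the discriminant of this equation in $a$ is

$$(P-P_*)^2(\mu^2-4\kappa P).$$

Near $\Sigma$ the second factor is negative, by (13), so $P=P_*$. When $P=P_*$, the only root is $a=\lambda$, and $J_1$ then determines $\bar a$. Thus a state with $V_{H_*}=V_*$, $P=P_*$ and $x^TH_*e>0$ belongs to $\Sigma$. This proves the last assertion.

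Finally, on $\Sigma$,

$$\|d\|^2=(\kappa+1)\lambda-\kappa-\lambda^2P_*=\lambda^2(P_*+1).$$

Hence $\|s\|^2=1-r^2$ and $\|x^+\|=r$. The next state has $P=\|x^+\|^2/\|s\|^2=P_*$ and $(x^+)^TH_*s>0$. By (12), it belongs to $\Sigma$. $\square$

**Lemma 5.** *Let $0<\varepsilon<r^2$. If $\|H-H_*\|$, $\|x_0\|$ and $\operatorname{dist}(S_2,\Sigma)$ are small enough, then both versions of the method satisfy*

$$|f_{k+1}/f_k-r^2|<\varepsilon\qquad\text{for all }k\ge2.$$

*For the untruncated method, the second vector of $S_2$ may be replaced by its negative in the hypothesis.*

*Proof.* Choose $\eta_1>0$ so that the closed $\eta_1$-neighborhood of $\Sigma$ lies in the neighborhood from Lemma 4. We also require that on it, for $H$ near $H_*$, the number $x^THe$ has a positive lower bound and $|\,\|x^+\|^2-r^2|<\varepsilon/2$. Choose $\eta_2\in(0,\eta_1)$ so that $T_{H_*}$ maps the $\eta_2$-neighborhood into the $\eta_1/2$-neighborhood. By compactness, $\|V_{H_*}-V_*\|\ge\eta_3>0$ at all states whose distance from $\Sigma$ lies in $[\eta_2,\eta_1]$.

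Suppose that $S_2,\dots,S_k$ are within $\eta_2$ of $\Sigma$. None of these steps is truncated. By Lemma 2,

$$S_{j+1}=T_H(S_j)+O(\|x_0\|\varrho^{j/2}),\qquad 2\le j\le k.$$

So $S_{k+1}$ is within $\eta_1$ of $\Sigma$. Summing the errors and using (12), we obtain

$$\|V_{H_*}(S_{k+1})-V_*\|\le C\big(\|H-H_*\|+\operatorname{dist}(S_2,\Sigma)+\|x_0\|\big),$$

where $C$ does not depend on $k$. If the right side is below $\eta_3$, then $S_{k+1}$ is within $\eta_2$ of $\Sigma$. Induction and Lemma 2(ii) give the conclusion. The last statement holds because (11) is unchanged by $e\mapsto-e$. $\square$

## 4 Lower bounds

It remains to enter the slow regime from the standard first direction. The idea is that two steps in a plane would terminate on a quadratic. Any failure to terminate, however small, can be combined with a comparable displacement out of the plane. The result is a state near $\Sigma$.

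Call distinct nonzero points $(x_0,x_1)$ a *tangent pair* if $g_1^T(x_0-x_1)=0$. For $t>0$, a *$t$-sequence* is a sequence of tangent pairs tending to $0$ with $\|x_0-x_1\|/\|x_1\|\to t$. Along such a sequence, $g_0^Tx_1>0$ eventually. The *defect* of a pair is

$$\Delta=\gamma-h(\vartheta),\qquad \gamma=\frac{g_1^Tx_1}{g_0^Tx_1},$$

where $\vartheta=\vartheta_0$ is computed from the pair. For $\Phi=F(q)$, this $\gamma$ agrees with $\gamma_1$ in (7).

**Lemma 6.** *Let $n\ge3$. Suppose that for every $t>0$ there is a $t$-sequence with $\Delta\ne0$. Then, for every $\kappa>1$ and $0<\varepsilon<\Lambda_n(\kappa)$, the untruncated method has a run with $\operatorname{cond}H\le\kappa$, $\|x_0\|<\varepsilon$ and*

$$f_{k+1}\ge(\Lambda_n(\kappa)-\varepsilon)f_k>0\qquad\text{for all }k\ge2. \tag{15}$$

*If the sequences can be chosen with $\Delta<0$, the same holds for the truncated method.*

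*Proof.* We construct runs that satisfy the hypotheses of Lemma 5, with $H\to H_*$. Applying this construction with a slightly smaller $\kappa$ then gives (15), because $\Lambda_n$ is continuous.

*Step 1: the limiting configuration.* Fix $(x_*,e)\in\Sigma$. Since $x_*^TH_*e>0$, we can write $H_*e=\bar ae+\sigma v$, where $\sigma>0$ and $v\perp e$ is a unit vector. The plane $\Pi=\operatorname{span}\{e,v\}$ is invariant, because $H_*$ has only two distinct eigenvalues.

If $x_*\in\Pi$, then $x^+\in\Pi$ is orthogonal to $e$ and $d$, so $x^+=0$. This contradicts Lemma 4. Hence

$$x_*=\cos\varphi\,v+\sin\varphi\,w,\qquad 0<\varphi<\pi/2,$$

for a unit vector $w\perp\Pi$. Put $t=\bar a/\sigma$, so that $(-e+tv)^TH_*e=0$.

Take a $t$-sequence $(\hat x_0,\hat x_1)$ as in the hypothesis, and put $\epsilon=\|\hat x_1\|$. All limits below are along this sequence. After passing to a subsequence and applying an orthogonal transformation to $H_*,x_*,e,v,w$, we may assume that

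$$\hat x_0/\epsilon\to-e+tv,\qquad \hat x_1/\epsilon\to-e.$$

Let $\hat\Pi=\operatorname{span}\{\hat x_0,\hat x_1\}$, and choose unit vectors $\hat w\perp\hat\Pi$ with $\hat w\to w$.

*Step 2: the first three points.* For $\xi\in[0,1]$, let $x_0=\hat x_0+\xi\epsilon\hat w$. Let $x_1$ be the minimizer near $0$ on the line through $x_0$ parallel to $\hat x_1-\hat x_0$. With $\rho=h(\vartheta_0)$, define $\hat d\in\hat\Pi$ by

$$g_1^T\hat d=\rho\,g_0^T\hat d=-\epsilon. \tag{16}$$

Let $x_2$ be the minimizer near $0$ on $x_1+\mathbb R\hat d$.

Since $\nabla\Phi(\epsilon x)/\epsilon\to x$ uniformly on bounded sets, these objects are eventually well defined and continuous in $\xi$. Uniformly in $\xi$, we have $\rho\to1$ and

$$g_0/\epsilon\to-e+tv+\xi w,\qquad g_1/\epsilon\to-e+\xi w,\qquad \hat d\to e,\qquad x_2/\epsilon\to\xi w.$$

At $\xi=0$, (16) gives

$$(g_1-\rho g_0)^Tx_2=(g_1-\rho g_0)^Tx_1=\Delta\,g_0^Tx_1\ne0. \tag{17}$$

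Also $\hat w^Tx_2=\xi\epsilon$. So $x_2\ne0$ for every $\xi$. The continuous function $\hat w^Tx_2/\|x_2\|$ vanishes at $\xi=0$, and tends to $1$ at each fixed $\xi>0$. Let $\hat\xi$ be the first point where it equals $\sin\varphi$. Then $\hat\xi\to0$.

The vector $x_2/\|x_2\|$ lies in $\hat\Pi+\mathbb R\hat w$. Its $e$-component tends uniformly to zero, since $g_2^T\hat d=0$ and $g_2=x_2+O(\|x_2\|^2)$. On $[0,\hat\xi]$, its $v$-component therefore has modulus at least $\cos\varphi-o(1)$, and so has constant sign. By (17) and $(g_1-\rho g_0)/\epsilon\to-tv$, this is the sign of $-\Delta$.

Now fix $\xi=\hat\xi$. On a subsequence,

$$\big(g_2/\|g_2\|,\ s_1/\|s_1\|\big)\to(\pm\cos\varphi\,v+\sin\varphi\,w,\ e),$$

with the plus sign if $\Delta<0$. With the plus sign, the limit belongs to $\Sigma$. With the minus sign, it belongs to $\Sigma$ after $e$ is replaced by $-e$. This is because the map equal to $-I$ on $\Pi$ and to $I$ on $\Pi^\perp$ commutes with $H_*$.

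*Step 3: a matrix that generates these points.* Let $G=\epsilon^{-1}[g_0,g_1]$. Let $U$ be the matrix with columns in $\hat\Pi$ for which $G^TU$ is the diagonal part of $G^TH_*G$. We have $G\to G_*=[-e+tv,-e]$. The columns of $G_*$ span $\Pi$, those of $H_*G_*$ lie in $\Pi$, and $G_*^TH_*G_*$ is diagonal. Hence $U$ is eventually well defined, and $B=U-H_*G\to0$.

The matrix $G^TB$ is symmetric. With $G^\dagger=(G^TG)^{-1}G^T$, put

$$H=H_*+BG^\dagger+(BG^\dagger)^T-(G^\dagger)^TG^TBG^\dagger.$$

Then $H$ is symmetric, $H\to H_*$, and $HG=U$. In particular, $Hg_0,Hg_1\in\hat\Pi$ and $g_1^THg_0=0$.

Run the method from $x_0$ with this $H$. Both $d_0=-Hg_0$ and $x_1-x_0$ lie in $\hat\Pi$ and are orthogonal to $g_1$. So they are parallel, and the first iterate is $x_1$. Next, $g_1^THy_0=g_1^THg_1>0$, so there is no truncation. Formula (4) gives $d_1\in\hat\Pi$ and

$$g_1^Td_1=\rho\,g_0^Td_1=-g_1^THg_1.$$

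By (16), $d_1$ is parallel to $\hat d$, so the second iterate is $x_2$. Lemma 5 completes the proof. $\square$

We next determine when the defect can vanish.

**Lemma 7.** *Let $\Phi=F(q)+\Phi_m+O(\|x\|^{m+1})$, where $\Phi_m$ is homogeneous of degree $m\ge3$ and $F(q)$ is a polynomial in $x$ of degree less than $m$. Fix orthonormal vectors $e,v$, write $\Phi_m(e+tv)=\sum_j\phi_jt^j$, and put*

$$\Gamma(t)=\phi_1t-\sum_{j=1}^{m-1}(m-j)\phi_jt^j,\qquad \Theta(t)=\sum_{j=3}^m(6-3j)\phi_jt^{j-2}.$$

*For each $t>0$ and $\epsilon\downarrow0$, there are tangent pairs $x_1=\epsilon e$, $x_0=\epsilon(e+tv+o(1))$ with*

$$\Delta=\bar\Delta(\epsilon,t)+\epsilon^{m-2}\big(\Gamma(t)-\tilde\psi\,\Theta(t)\big)+o(\epsilon^{m-2}). \tag{18}$$

*Here $\bar\Delta$ does not depend on $(e,v)$, and $\tilde\psi\in\{\psi_-,\psi_+\}$ does not depend on $\epsilon$. If $F(q)=q$, then $\bar\Delta=0$, and $\tilde\psi$ can be taken as $\psi_\pm$ when $\pm\Theta(t)\ge0$.*

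*Proof.* Put $\eta=\epsilon^{m-2}$. Rescaling preserves $\gamma$ and $\vartheta$, so we work with

$$\epsilon^{-2}\Phi(\epsilon x)=Q_\epsilon(x)+\eta\Phi_m(x)+o(\eta).$$

The function $Q_\epsilon$ is radial and tends to $q$. Both the expansion and this limit hold in $C^2$ on bounded sets. Take the tangent pair

$$x_1=e,\qquad x_0=e+tv-t\,\frac{g_1^Tv}{g_1^Te}\,e=e+tv-\eta t\phi_1e+o(\eta).$$

Compare it with the tangent pair $(e+tv,e)$ of $Q_\epsilon$, whose quantities $\bar\gamma,\bar\vartheta$ do not depend on $(e,v)$. Up to $o(\eta)$, the numbers $g_1^Tx_1$ and $g_0^Tx_1$ change by

$$\eta m\phi_0\qquad\text{and}\qquad\eta\Big(-t\phi_1+\sum_{j\ge0}(m-j)\phi_jt^j\Big).$$

Both numbers tend to $1$. Hence $\gamma=\bar\gamma+\eta\Gamma(t)+o(\eta)$.

The expression $\theta$ is linear in the function and vanishes identically for $q$. So it tends to zero, and it changes by $\eta t^2\Theta(t)+o(\eta)$. The number $s_0^Ty_0$ tends to $t^2$ and changes by $O(\eta)$. Hence $\vartheta=\bar\vartheta+\eta\Theta(t)+o(\eta)$.

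If $F(q)=q$, then $\bar\gamma=1$ and $\bar\vartheta=0$, and (18) follows from (A2). Otherwise, let $q^l$ be the first nonlinear power in $F$, so that $2l<m$. By (7), $\bar\vartheta$ has exact order $\epsilon^{2l-2}$, which dominates $\eta$. Thus $\vartheta$ and $\bar\vartheta$ lie on one fixed side of zero. The mean value theorem gives (18), with $\bar\Delta=\bar\gamma-h(\bar\vartheta)$. $\square$

**Lemma 8.** *Let $n\ge2$. If $(\Phi,h)$ is not matched, then for every $t>0$ there is a $t$-sequence with $\Delta\ne0$.*

*Proof.* Suppose that the conclusion fails. Then $\Delta=0$ for all sufficiently small tangent pairs whose ratio $\|x_0-x_1\|/\|x_1\|$ lies in some open interval. We show that the pair $(\Phi,h)$ is matched.

*Step 1: $\Phi$ is radial.* Otherwise, let $\Phi_m$ be its first nonradial Taylor term. Apply Lemma 7 to the frames $(e,v)$ and $(-e,v)$, and subtract. For every $t$ in the interval, $\Gamma(t)-\tilde\psi\Theta(t)$ has the same value for the two frames. One of the four possible choices of the two numbers $\tilde\psi$ occurs for infinitely many $t$. For that choice, the two polynomials coincide.

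Their coefficients of $t^{m-1}$ are $-\phi_{m-1}$ and $\phi_{m-1}$, where $\phi_{m-1}=\nabla\Phi_m(v)^Te$. Thus $\nabla\Phi_m(v)^Te=0$ for all orthonormal $e,v$. So $\Phi_m$ is constant on the unit sphere, a contradiction. Hence $\Phi=F(q)$ with $F$ analytic and $F'(0)=1$.

*Step 2: the profile $F$.* Put $A=F''/F'$, $B=F'''/F'$ and $w=q_1-q_0$. By (7), $\gamma$ and $\vartheta$ are analytic functions of $(q_0,w)$ near $(0,0)$, and

$$\gamma-1=A(q_0)w+O(w^2),\qquad \gamma-1-\tfrac23\vartheta=\tfrac16B(q_0)w^2+O(w^3).$$

On a nonempty open set, the values $(\vartheta,\gamma)$ lie in the graph of $h$, which has empty interior. So the Jacobian determinant of this map vanishes there, and by analyticity it vanishes identically. Its coefficient of $w^2$ gives

$$2A'B-AB'=0.$$

If $A\equiv0$, then $\Phi=q$. Otherwise $B/A^2$ is constant, say $B=(1-b)A^2$. Then $A'=B-A^2=-bA^2$. Uniqueness for this differential equation gives $c=A(0)\ne0$ and $A(q)=c/(1+bcq)$. Hence $F'(q)=E_b(cq)$.

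*Step 3: the rule.* As in Theorem 1, $\gamma=h_b(\vartheta)$ for all small tangent pairs. As pairs of a fixed ratio shrink to zero, their values of $\vartheta$ fill an interval adjacent to zero on the side $c\vartheta<0$. On that interval, $\Delta=0$ gives $h=h_b$. $\square$

We can now state the main result.

**Theorem 3.** *Suppose that Assumption 1 holds, and consider the untruncated method. Let $\kappa>1$. If $n\ge4$, then*

$$\mathcal R(\kappa)=\begin{cases}0,&\text{if }(\Phi,h)\text{ is matched},\\[1mm] \dfrac{(\kappa-1)^2}{\kappa^2+6\kappa+1},&\text{otherwise.}\end{cases}$$

*If $n=3$, then $\mathcal R(\kappa)=0$ for matched pairs, and $\Lambda_3(\kappa)\le\mathcal R(\kappa)\le\Lambda(\kappa)$ for all other pairs. For every unmatched pair with $n\ge3$, there are runs satisfying (15).*

*Proof.* Theorem 1 covers matched pairs. For the others, Lemmas 8 and 6 give the lower bound, and Theorem 2 gives the upper bound. $\square$

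For the truncated method, the sign of the defect matters.

**Theorem 4.** *Suppose that Assumption 1 holds, $n\ge3$ and $\kappa>1$.*

*(i) If $\psi_-\le\psi_+$ and the first nonzero Taylor term of $\Phi-q$ has odd degree, then $\mathcal R^+(\kappa)\ge\Lambda_n(\kappa)$.*

*(ii) Let $\Phi=F(q)$ with $c=F''(0)\ne0$. Put $\ell=\frac32\psi_-$ if $c>0$, and $\ell=\frac32\psi_+$ if $c<0$. If $c(1-\ell)>0$, then $\mathcal R^+(\kappa)\ge\Lambda_n(\kappa)$.*

*(iii) In the setting of (ii), if $c(1-\ell)<0$, then $\mathcal R^+(\kappa)=0$.*

*For $n\ge4$, equality holds in (i) and (ii).*

*Proof.* The last statement follows from Theorem 2.

(i) Apply Lemma 7 with $F(q)=q$. A nonzero form of odd degree is not radial, so we may choose $(e,v)$ with $\phi_{m-1}\ne0$. Both polynomials $\Gamma-\psi_\pm\Theta$ are then nonzero. Fix $t>0$ that is a root of neither.

Replacing $(e,v)$ by $(-e,-v)$ changes the signs of $\Gamma$ and $\Theta$. The two resulting leading coefficients in (18) are nonzero, and their sum is $(\psi_--\psi_+)|\Theta(t)|\le0$. So one of them is negative. The admissible $t$ are dense, and a diagonal choice gives a $t$-sequence with $\Delta<0$ for every $t>0$. Lemma 6 applies.

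(ii) By (7), $\gamma_k-1$ has the sign of $-c$, and $\vartheta_{k-1}/(\gamma_k-1)\to3/2$ uniformly near the minimizer. Therefore

$$\rho_k-1=\ell_k(\gamma_k-1),\qquad \ell_k\to\ell\ \text{ uniformly as }x_0\to0. \tag{19}$$

The same calculation for a tangent pair gives $\Delta=(1-\ell+o(1))(\gamma-1)<0$. Lemma 6 applies.

(iii) We show that $I_\zeta$ remains small along every infinite run. Let $\epsilon_k=\|x_0\|^2\varrho^k$, with $\varrho$ from Lemma 2. The constants $C$ below do not depend on $k$, on the small point $x_0$, or on $H$ with $I\preceq H\preceq\kappa I$.

By Lemma 2, $|\gamma_k-1|\le C\epsilon_k$, and $\nu_k$ is comparable to $\|x_k\|^2/\|x_{k-1}\|^2$. Since $|\omega_k|\le C\|x_{k-1}\|/\|x_k\|$, we get $(1+\tau_k)^2\nu_k\le C$. If $\tau_k>0$, then $\omega_k=\gamma_k-\rho_k\tau_k$. So (9) and (19) give

$$\omega_{k+1}\nu_{k+1}=\nu_k\tau_k(\gamma_k-1)(1-\ell_k\tau_k), \tag{20}$$

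which also holds if $\tau_k=0$. Thus $|\omega_k|\nu_k\le C\epsilon_k$. From the definition of $\tau_k$,

$$|\tau_k-1|\,\nu_k\le C\epsilon_k,\qquad \tau_k-1\le C\big(\epsilon_k+\max\{0,-\omega_k\}\big). \tag{21}$$

We claim that

$$(\tau_k-1)\sqrt{\nu_k}\le C\sqrt{\epsilon_k}. \tag{22}$$

This follows from (21) whenever $\omega_k\ge0$.

Suppose that $c<0$, so that $\ell<1$ and $\gamma_k>1$. If $\omega_k\ge0$, then $0\le\tau_k\le1+C\epsilon_k$, and (20) gives $\omega_{k+1}\ge0$. Since $\omega_1=0$, the claim holds for all $k$.

Suppose that $c>0$, so that $\ell>1$ and $\gamma_k<1$. If $\omega_k<0$, then (20) gives $\tau_{k-1}<1/\ell_{k-1}\le2/(1+\ell)<1$. By (21), $\nu_{k-1}\le C\epsilon_k$. The first equality in (10) and the Cauchy–Schwarz inequality now give

$$|\omega_k|\sqrt{\nu_k}\le C\tau_{k-1}\sqrt{\nu_{k-1}}\le C\sqrt{\epsilon_k}.$$

With (21), this proves (22).

Fix $\zeta<0$ and put $\mathcal I_k=I_\zeta(x_k,p_k)$. By (8) and Lemma 3,

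$$\mathcal I_0=0,\qquad \mathcal I_{k-1}=I_\zeta(x_k,p_{k-1}),\qquad \mathcal I_k=I_\zeta(x_k,\tau_kp_{k-1}).$$

We can write $I_\zeta(x_k,\tau p_{k-1})=\tau^2U+\tau Y$ with $|U|\le C\nu_k$ and $|Y|\le C\sqrt{\nu_k}$. Hence

$$\mathcal I_k=\tau_k\mathcal I_{k-1}+\tau_k(\tau_k-1)U=\mathcal I_{k-1}+(\tau_k-1)\big((\tau_k+1)U+Y\big).$$

Use the first form and (21) if $\tau_k\le1$. Use the second form and (22) if $\tau_k>1$. In both cases $|\mathcal I_k|\le|\mathcal I_{k-1}|+C\sqrt{\epsilon_k}$. Therefore $\sup_k|\mathcal I_k|\le C\|x_0\|$.

Suppose now that $\mathcal R^+(\kappa)>0$. Then there are $\sigma>0$ and infinite runs with $x_0\to0$ and $\limsup_k\|x_k\|^{1/k}>\sigma$. Each run has an index $k$ with $\|x_{k+n}\|\ge\sigma^n\|x_k\|$. The norms decrease, so $\nu_{k+1},\dots,\nu_{k+n}$ are bounded away from zero. By (21), the corresponding $\tau_j$ tend to $1$.

Divide these iterates by $\|x_k\|$, multiply the vectors $p_j$ by $\|x_k\|$, and pass to a subsequence on which they and $H$ converge. The limit consists of $n+1$ nonzero iterates of the recurrence in Lemma 3(iii), with $I_\zeta=0$ for all $\zeta<0$. This contradicts that lemma. $\square$

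For the rules of [7], the results take the following form.

**Corollary 1.** *Suppose that (A1) and (A3) hold, $n\ge4$, $\kappa>1$, and $\psi_k=\psi\ge0$ is constant.*

*(i) The untruncated method has $\mathcal R(\kappa)=\Lambda(\kappa)$, except when $\Phi=q$, or when $\psi=2/3$ and $\Phi=q+cq^2$. With the safeguard, the second exception also requires $c\le0$. In the exceptional cases, the method terminates locally in at most $n$ steps.*

*(ii) If $\nabla^3\Phi(0)\ne0$, then $\mathcal R^+(\kappa)=\Lambda(\kappa)$ for every $\psi$, with or without the safeguard.*

*(iii) Let $\Phi$ be the strongly convex quartic $q+q^2$. Without the safeguard, $\mathcal R^+(\kappa)=\Lambda(\kappa)$ for $\psi<2/3$, and $\mathcal R^+(\kappa)=0$ for $\psi\ge2/3$. With the safeguard, $\mathcal R^+(\kappa)=\Lambda(\kappa)$ for every $\psi$.*

*Proof.* By (6), a linear function agrees with $h_b$ on one side of zero only if its slope is $2/3$ and $b=1$. Without the safeguard $\psi_-=\psi_+=\psi$, and with it $\psi_-=0$ and $\psi_+=\psi$. Apply Theorems 1, 3 and 4. $\square$

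## 5 Conclusion

With exact line search and $n\ge4$, we have classified the analytic functions with a nondegenerate minimizer on which a rule satisfying (A2) improves the worst-case local factor of the untruncated method. Apart from quadratics, which need no correction, they are the transforms $F(q)$ with $F'(q)=E_b(cq)$. Every other function attains the factor $\Lambda(\kappa)$ in the worst case over linear changes of variables, whichever such rule is used.

The truncated and safeguarded algorithm of [7] has this same factor whenever the third derivative at the minimizer is nonzero. On the convex quartic $q+q^2$, function values reduce its factor to zero if the safeguard is dropped and the weight is at least $2/3$. The exact factor for $n=3$ and a full classification for the truncated method are not settled here.
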